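\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{claim*}{Claim}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\psdrk}{rk_{\oplus}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\kk}{\Bbbk}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title[Support-based bounds via a constant term]{A constant-term proof of the Lee--Theis theorem on positive semidefinite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A positive semidefinite factorization of size $q$ writes the entries of a matrix as $S(k,\ell)=\tr A_kB_\ell$, with positive semidefinite $(q\times q)$-matrices $A_k$ and $B_\ell$. Lee and Theis proved that the least size compatible with a given zero pattern is the least rank of a matrix with that pattern.

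We give a proof in which their genericity argument is replaced by one formula: $S$ is the constant term of an explicit matrix of Laurent polynomials which has rank at most $q$ and the same zeros as $S$.
\end{abstract}

\maketitle

\section{Introduction}

Fix a subfield $\kk$ of $\CC$ which is closed under complex conjugation.\footnote{Lee and Theis use this closure tacitly, through inner products and orthogonal projections on $\kk^q$. Section~\ref{sec:fields} treats all other subfields, and Example~\ref{ex:field} shows that the condition cannot be dropped from Theorem~\ref{thm:main}.} Matrices have entries in $\kk$ unless stated otherwise, and $A^*$ is the conjugate transpose of $A$. The \emph{support} $\supp(S)$ is the 0/1-matrix whose ones mark the non-zero entries of $S$. We write $S\ge0$ if all entries of $S$ are nonnegative reals.

A \emph{positive semidefinite factorization of size $q$} of an $(m\times n)$-matrix $S\ge0$ consists of Hermitian positive semidefinite $(q\times q)$-matrices $A_1,\dots,A_m$ and $B_1,\dots,B_n$ with $S(k,\ell)=\tr A_kB_\ell$. The least possible size is the \emph{positive semidefinite rank} $\psdrk(S)$; for a zero matrix it is $0$.

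Gouveia, Parrilo, and Thomas~\cite{GPT} showed that this rank governs the size of semidefinite descriptions of polytopes, extending the work of Yannakakis~\cite{Yan} on nonnegative rank and linear descriptions. Many lower bounds on the nonnegative rank look only at the support, see e.g.~\cite{FMPTW}. Lee and Theis determined how far such bounds can go in the semidefinite setting.

\begin{theorem}[{\cite[Theorem~1.1]{LT}}]\label{thm:main}
Every 0/1-matrix $M$ satisfies
\[
\min\bigl\{\psdrk(S)\bigm|\supp(S)=M,\ S\ge0\bigr\}
=\min\bigl\{\rk(T)\bigm|\supp(T)=M\bigr\}.
\]
\end{theorem}

The inequality ``$\le$'' is proved in~\cite{LT} through embeddings into subspace lattices. It also follows from the well-known device of squaring a matrix entrywise, see~\cite{GPT}, \cite[Proposition~2.2]{GRT}, or \cite[Theorem~2.9(v)]{FGPRT}, and we take that route.

The substance of the theorem is ``$\ge$''. Here one multiplies each product $A_kB_\ell$ by a vector on either side to get a number. The vectors must be such that no non-zero product is sent to zero, and the arguments we know devote a separate lemma to their existence. Lee and Theis choose $q(m+n)$ coordinates outside a finite union of proper subvarieties \cite[Lemma~4.6]{LT}. Earlier, in work on quantum communication, H{\o}yer and de Wolf obtained such vectors by the probabilistic method (\cite{HdW}, cf.~\cite[Lemma~3.2]{dW}). Buhrman, Christandl, and Zuiddam build them by a recursion which handles one non-zero tensor at a time \cite[Lemma~6]{BCZ}. Any of these lemmas, combined with entrywise squaring, gives a short proof of the theorem.

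\begin{question*}
Can one do without an existence lemma, and read off the non-vanishing from $S$ itself?
\end{question*}

One can. Those lemmas use only that $A_kB_\ell\ne0$, whereas we are given that its \emph{trace} is non-zero. For any $(q\times q)$-matrix $C$, the trace is the constant term of
\[
(t^{-1},\dots,t^{-q})\;C\;(t,\dots,t^q)^\top .
\]
So these two vectors, with $t$ a large integer, serve all rows and columns at once. In place of varieties, probability, or recursion, all that is needed is that a non-zero polynomial in one variable has finitely many roots.

This choice of vectors is the contribution of the present note; the surrounding strategy is that of~\cite{HdW,LT}. Substituting powers of one variable for many variables is classical and goes back to Kronecker. His substitution keeps all monomials apart, whereas here the diagonal ones are made to coincide, so that their coefficients add up to the entry of $S$.

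\section{Proof of Theorem~\ref{thm:main}}

There is one lemma for each inequality.

\begin{lemma}\label{lem:ge}
If $S$ has a positive semidefinite factorization of size $q$, then some matrix with the same support has rank at most $q$.
\end{lemma}

\begin{lemma}[Cf.~\cite{GPT,FGPRT}]\label{lem:le}
If $T$ has rank $q$, then some nonnegative matrix with the same support has a positive semidefinite factorization of size $q$.
\end{lemma}

Applying Lemma~\ref{lem:ge} to a minimizer on the left of Theorem~\ref{thm:main}, and Lemma~\ref{lem:le} to a minimizer on the right, gives the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:ge}]
Let $S(k,\ell)=\tr A_kB_\ell$ be the factorization. For a positive integer $t$, put
\begin{equation}\label{eq:T}
T_t(k,\ell):=(t^{-1},\dots,t^{-q})A_k\cdot B_\ell\,(t,\dots,t^q)^\top
=\sum_{i,j=1}^q(A_kB_\ell)(i,j)\,t^{j-i}.
\end{equation}
This is a row of length $q$ indexed by $k$ times a column indexed by $\ell$, so $\rk T_t\le q$.

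If $S(k,\ell)\ne0$, then the Laurent polynomial~\eqref{eq:T} has the non-zero constant term $S(k,\ell)$, so it vanishes for only finitely many $t$.

If $S(k,\ell)=0$, then \eqref{eq:T} vanishes for all $t$, since $A_kB_\ell=0$. This last fact is standard: with positive semidefinite square roots taken over $\CC$, the Frobenius norm satisfies $\lVert\sqrt{A_k}\sqrt{B_\ell}\rVert^2=\tr A_kB_\ell=0$.

Hence $\supp(T_t)=\supp(S)$ for all large $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:le}]
Write $T(k,\ell)=u_k^*v_\ell$ with $u_k,v_\ell\in\kk^q$. The matrices $u_ku_k^*$ and $v_\ell v_\ell^*$ are positive semidefinite, and they factorize
\[
S(k,\ell):=|T(k,\ell)|^2=\tr\bigl(u_ku_k^*\,v_\ell v_\ell^*\bigr).\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. It does not depend on anything below.

\subsection{The case $\kk\ne\overline{\kk}$}\label{sec:fields}

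Let $\kk$ be any subfield of $\CC$, and put $\kk_0:=\kk\cap\overline{\kk}$. This field is closed under conjugation, and it contains the entries of every nonnegative matrix and of every Hermitian matrix over $\kk$. The left-hand side of Theorem~\ref{thm:main} is therefore the same over $\kk$ as over $\kk_0$. Consequently, for an arbitrary subfield $\kk$, it equals the least rank of a matrix over $\kk_0$ with support $M$.

\subsection{A corollary}

Counting the roots turns the proof into a short deterministic search.

\begin{corollary}
Suppose that $S$ has $s\ge1$ non-zero entries. For any positive semidefinite factorization of $S$ of size $q$, one of the matrices $T_1,\dots,T_{2(q-1)s+1}$ in~\eqref{eq:T} has the same support as $S$.
\end{corollary}

\begin{proof}
If $S(k,\ell)\ne0$, then $t^{q-1}T_t(k,\ell)$ is a non-zero polynomial of degree at most $2(q-1)$. So at most $2(q-1)s$ values of $t$ fail.
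\end{proof}

\section{Outlook}

Closure under conjugation entered the proof only in Lemma~\ref{lem:le}. One may ask whether a different argument could avoid it. The following example shows that none can. It uses Mac Lane's method~\cite{ML} of encoding an algebraic number in a point configuration; for earlier applications of point configurations to minimum rank, see~\cite{KB,DG}.

\begin{example}\label{ex:field}
The polynomial $x^3-x^2+1$ has no rational root and has discriminant $-23$. Let $\alpha$ be a non-real root, and $\kk:=\QQ(\alpha)$. A cubic field has no automorphism of order two, so $\kk\ne\overline{\kk}$, and hence $\kk_0=\QQ$. Consider
\[
V(a,b,c):=
\begin{bmatrix}
1&0&0&1&a&a&1&0&c&c\\
0&1&0&1&1&b&b&1&b&0\\
0&0&1&1&1&1&1&1&1&1
\end{bmatrix}.
\]
The column triples $\{3,4,6\}$, $\{3,5,9\}$, $\{7,8,10\}$ are all linearly dependent if and only if
\begin{equation}\label{eq:abc}
b=a,\qquad c=ab,\qquad c(b-1)+1=0.
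\end{equation}
These equations hold for $(a,b,c)=(\alpha,\alpha,\alpha^2)$. Let $v_1,\dots,v_{10}$ be the columns of $V(\alpha,\alpha,\alpha^2)$; no two of them are parallel. Let $M$ be the support of the rank-$3$ matrix over $\kk$ with entries $\det(v_i,v_j,v_\ell)$, whose rows are indexed by the pairs $\{i,j\}$ with $i<j$ and whose columns are indexed by $\ell$. No row of $M$ is zero.

\begin{claim*}
Every rational matrix with support $M$ has rank at least $4$.
\end{claim*}

\begin{proof}[Proof of the claim]
Suppose that the matrix $(u_{ij}^\top w_\ell)$ has support $M$, where $u_{ij},w_\ell\in\QQ^3$. Take distinct $i,j,\ell$. If $v_i,v_j,v_\ell$ are dependent, then the non-zero vector $u_{ij}$ is orthogonal to $w_i,w_j,w_\ell$. If they are independent, then the rows $\{j,\ell\},\{i,\ell\},\{i,j\}$ and the columns $i,j,\ell$ form a nonsingular diagonal submatrix. Thus the $w$'s have exactly the same dependent triples as the $v$'s.

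After a rational change of basis and rescaling of the $w$'s, we may therefore assume that $w_\ell=v_\ell$ for $\ell\le4$, and that $w_\ell=(x_\ell,y_\ell,1)^\top$ for $\ell\ge3$. For distinct $i,j\ge3$, the triple $\{2,i,j\}$ is dependent exactly when $x_i=x_j$, and $\{1,i,j\}$ is dependent exactly when $y_i=y_j$. Such coincidences of coordinates thus carry over from the $v$'s, so the $w$'s are the columns of $V(a,b,c)$ for some rational $a,b,c$. These numbers satisfy~\eqref{eq:abc}, whence $a^3-a^2+1=0$, which is impossible.
\end{proof}

By Section~\ref{sec:fields}, for this $\kk$ and $M$ the left-hand side of Theorem~\ref{thm:main} is at least $4$, while the right-hand side is at most $3$.
\end{example}

\end{document}
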